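# The Optimal Radius of Convergence for Fair Policy Gradient in Decentralized Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how close cooperating agents can get to the optimum of a social welfare function under three persistent errors: biased utility estimates, biased local critics, and ignored interactions between agents. Zimmer, Glanois, Siddique and Weng (2021) proved convergence within a radius that is a weighted sum of the three. Under their concavity hypothesis, we determine, up to logarithmic factors, the smallest radius reachable with polynomially many estimates. The utility error enters through the second-order modulus of the welfare function, and it also caps the contributions of the other two errors. In particular, the radius vanishes with the utility error, however poor the critics are and however strongly the agents interact.

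We give a policy gradient method whose last iterate attains the optimal radius, almost surely and with a fixed batch size, unless the utility error is very small. A second method covers the remaining range for deterministic estimates. The welfare function need not be smooth, so the generalized Gini function is included.

## 1. Introduction

A distributed controller, such as a network of traffic lights, serves many users whose interests conflict. A common way to treat them fairly is to maximize a concave social welfare function (SWF) of their expected returns. Each agent sees only part of the system, so the quantities it uses for learning are systematically wrong, and collecting more data does not repair them.

Zimmer et al. (2021) isolated three such errors:

- **(a)** the error in the estimated utilities;
- **(b)** the error of the local critics;
- **(c)** the effect of an agent on the users of other agents, which local critics ignore.

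Their main theorem shows that policy gradient converges within a radius that is linear in each error, for a smooth SWF and as the minibatch size tends to infinity. They point out that term (c) cannot be neglected when the agents are interdependent.

This leaves open which part of that radius is forced by the errors and which part is due to the algorithm. We answer this question.

**Contributions.** We formulate the three errors as an estimation model (Section 3). We propose a method that combines local critics with random probing of selected parameters (Section 4). We prove that it converges within a smaller radius and at a faster rate, and we identify the optimal radius through matching upper and lower bounds (Section 5 and Appendix A).

## 2. Related Work

Welfare-based fairness was studied in deep reinforcement learning (RL) by Siddique et al. (2020), and in the decentralized setting by Zimmer et al. (2021). For a single agent, Bai et al. (2022) proved global convergence of policy gradient for a concave function of several returns. Ganesh and Aggarwal (2026) obtained sample complexity of order $\epsilon^{-2}$ by controlling the bias caused by inserting sample means into the gradient of that function. These two analyses do not need concavity in the parameters. However, the bias they remove shrinks with more rollouts, whereas ours persists.

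In multi-agent RL, existing guarantees contain additive terms for critic misspecification (Zhang et al., 2021), for localization (Alfano and Rebeschini, 2021; Ying et al., 2023), or for dependence between agents (Jin et al., 2024). These terms play the roles of (b) and (c) in different models.

In convex optimization, Lan (2012) and Zhang and Lan (2020) give optimal rates for plain and nested objectives with unbiased estimates. Our update borrows their acceleration scheme and the dual representation of the outer function. Inexact gradients were analyzed by d'Aspremont (2008) and Devolder et al. (2014).

The closest results concern one convex function of $n$ variables, observed only through values with error $\xi$. Belloni et al. (2015) reach accuracy $O(n\xi)$. Risteski and Li (2016) found the optimal accuracy for Lipschitz functions, and Pasechnyuk-Vilensky et al. (2026) extended the lower bound to smooth functions. The scales $W_b$ and $n_b\xi$ below come from this literature, as does the idea of hiding a random direction. Probing is the one-point estimator of Flaxman et al. (2005), and related estimators were used for cooperating agents by Tang et al. (2020). Chayti et al. (2026) combine a partly known gradient with zeroth-order estimates of the remainder to find stationary points.

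To our knowledge, three parts of the present work are new. The lower bound holds even when biased gradients are also available. The upper bound treats own and neighboring parameters separately, under a possibly nonsmooth SWF. Finally, the cost of misjudging the users' utilities is characterized for each SWF in a large class.

## 3. Formalization

**Notations.** We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is the all-ones vector, and vector inequalities are componentwise. Agents are indexed by $i$, users by $j$, and iterations by $k$.

### 3.1 Multi-Agent Reinforcement Learning

There are $N$ agents and $D$ users. Agent $i$ acts on its local observation with a policy parameterized by $\theta_i\in\mathbb R^K$. It observes the rewards of a possibly empty set $I_i$ of users, and these sets partition $[D]$. The expected discounted return of user $j$ is $J_j(\theta)$, and $J=(J_j)_{j\in[D]}$.

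For $j\in I_i$, the return $J_j$ depends on two *blocks* of parameters:

- block 1 is $\theta_i$, of dimension $n_1=K$;
- block 2 contains the parameters of $\Delta\ge1$ known neighbors of $i$, of dimension $n_2=\Delta K$.

Taking $\Delta=N-1$ imposes no restriction. We write $\nabla_bJ_j$ for the gradient in block $b$.

### 3.2 Fairness Formulation

An SWF $\phi:\mathbb R^D\to\mathbb R$ is concave and nondecreasing. We scale it to be 1-Lipschitz for $\|\cdot\|_\infty$. Its *second-order modulus* is
$$\omega(\xi)=\sup_{u,\ \|c\|_\infty\le\xi}\big[2\phi(u)-\phi(u+c)-\phi(u-c)\big]\le2\xi .$$

We call $\phi$ *translation equivariant* if $\phi(u+t\mathbf 1)=\phi(u)+t$. An example is the generalized Gini function $\sum_jw_ju_j^\uparrow$, where $u^\uparrow$ is $u$ sorted increasingly, $w_1\ge\dots\ge w_D\ge0$ and $\sum_jw_j=1$. Smooth examples are the soft minima $-\lambda^{-1}\log\sum_je^{-\lambda u_j}$ with $\lambda>0$.

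### 3.3 Problem Statement

The goal is to maximize $\mathfrak J=\phi\circ J$ over a compact convex set $\Theta$ of diameter at most $R$. Let $\theta^*$ be a maximizer and $\mathfrak J^*$ the maximum. Let $R_b\in(0,R]$ bound the diameter of the projection of $\Theta$ on block $b$ of any agent.

A *call* at $\theta$ runs the joint policy. For each user, it returns an estimate $\hat J_j$ of $J_j(\theta)$ and a critic-based estimate $\hat g_j$ of $\nabla_1J_j(\theta)$. The three errors are measured as follows:

- **(a)** $\xi$ bounds the bias of $\hat J_j$;
- **(b)** $\delta_1/R_1$ bounds the bias of $\hat g_j$;
- **(c)** $\delta_2/R_2$ bounds the norm of $\nabla_2J_j$, which no critic estimates.

In block $b$, the returns have Lipschitz constant $G_b/R_b$ and smoothness constant $L_b/R_b^2$. Thus $G_2=\delta_2$. Appendix A.2 gives the formal assumptions.

## 4. Solution Method

### 4.1 Policy Gradient

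Fix probing sizes $t_1,t_2\in[0,1]$ and set $h_b=t_bR_b/\sqrt{n_b}$. Let $U_b\in\mathbb R^{n_b}$ have independent coordinates with density $\cos^2(\pi u/2)$ on $[-1,1]$. Let $\psi(u)=\pi\tan(\pi u/2)$ act coordinatewise.

At a point $q\in\Theta$, we build an affine model $m(z)=\hat u+M(z-q)$ of $J$. For each agent $i$, we draw fresh $U_1,U_2$ and make one call at $q+\zeta^i$. Here $\zeta^i$ equals $h_bU_b$ on block $b$ of agent $i$ and is zero elsewhere. For $j\in I_i$, we set $\hat u_j=\hat J_j$, and block $b$ of row $j$ of $M$ is
$$M_{j,b}=\begin{cases}\hat J_j\,\psi(U_b)/h_b&\text{if }t_b>0,\\ \hat g_j&\text{if }t_b=0,\ b=1,\\ 0&\text{if }t_b=0,\ b=2.\end{cases}\tag{1}$$
All other entries of $M$ are zero.

Small probes amplify the bias of $\hat J$, while large probes distort the objective. The best compromise has error of order
$$W_b=x_b+\min\big\{(G_bx_b)^{1/2},\,(L_bx_b^2)^{1/3}\big\},\qquad x_b=\sqrt{n_b}\,\xi .\tag{2}$$
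We therefore take $t_b=0$ if $\delta_b\le W_b$, and $t_b=x_b/W_b$ otherwise.

### 4.2 Training Schedule

Evaluating a gradient of $\phi$ at a noisy estimate would add bias, so we maintain a vector of user weights instead. Let
$$Y=\{y\ge0:\|y\|_1\le1\},\qquad \chi(y)=\sup_u[\phi(u)-\langle y,u\rangle].$$
By Fenchel duality, $\phi(u)=\min_{y\in Y}[\langle y,u\rangle+\chi(y)]$. Below, $L_J$ is the smoothness constant of the returns and $\sigma$ is the noise level of the model (Appendix A.2).

**Algorithm 1.** Choose $\theta^0=z^0\in\Theta$ and $y^0\in Y$. For $k=1,2,\dots$:

1. Set $\alpha_k=2/(k+1)$, $\tau_k=\sigma k^{3/2}$ and $\beta_k=2L_J+\tau_k/R^2$.
2. Build the model $m_k$ at $q^k=(1-\alpha_k)\theta^{k-1}+\alpha_kz^{k-1}$.
3. Let $(z^k,y^k)$ be a saddle point, maximizing over $z\in\Theta$ and minimizing over $y\in Y$, of
$$k\big[\langle y,m_k(z)\rangle+\chi(y)\big]-\tfrac{\beta_k}2\|z-z^{k-1}\|^2+\tfrac{\tau_k}2\|y-y^{k-1}\|^2 .$$
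4. Set $\theta^k=(1-\alpha_k)\theta^{k-1}+\alpha_kz^k$.

### 4.3 Communication

Step 3 makes no calls, and we assume it is solved exactly. Given $y^k$, the point $z^k$ is the projection of $z^{k-1}+(k/\beta_k)M_k^\top y^k$ on $\Theta$. When $\Theta$ is a product over agents, this is a separate policy gradient step for each agent. An agent then needs only its own probes, its own critic, and the numbers $\hat J_j$ and $y_j^k$ of the users it affects.

Computing $y^k$ is a shared convex problem in $D$ variables. No observations or actions are exchanged, and execution is decentralized.

## 5. Theoretical Analysis

We state the main result informally. The precise statements are Theorems A.3, A.6 and A.7.

**Theorem 5.1.** *Suppose the returns are concave and smooth, and define*
$$\mathfrak r=3\omega(\xi)+14\sum_{b=1}^2\min\{\delta_b,W_b\},\qquad \mathfrak r^*=\omega(\xi)+\sum_{b=1}^2\min\{\delta_b,W_b,n_b\xi\}.$$

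1. *Algorithm 1 converges almost surely within radius $\mathfrak r$ of $\mathfrak J^*$. After $T$ iterations, its expected excess over this radius is $O(L_JR^2/T^2+\sigma/\sqrt T)$.*
2. *For every translation equivariant SWF, no learner making polynomially many calls can guarantee a radius below $\mathfrak r^*$ by more than a logarithmic factor. This holds even on a cube with deterministic estimates.*
3. *On a cube with deterministic estimates, radius $\mathfrak r^*$ is attained up to a logarithmic factor with polynomially many calls.*

The radii $\mathfrak r$ and $\mathfrak r^*$ agree up to a constant if, for each $b$, either $\xi\ge\delta_b/n_b$ or $\xi\ge G_b/n_b^{3/2}$. Algorithm 1 is then optimal itself.

**Comparison with the earlier radius.** Zimmer et al. bound the three errors by $\Xi_J,\Xi_A,\Xi_L$, the score function by $M_\pi$, and the advantages by $B_A$. We measure utilities in $\|\cdot\|_\infty$, use the per-user form of their interaction assumption, and normalize the policy gradient theorem as they do for an infinite horizon. The constants then correspond as
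$$\xi=\Xi_J,\qquad\delta_1=RM_\pi\Xi_A,\qquad\delta_2=RM_\pi\Xi_L,\qquad G_1=RM_\pi B_A .$$
They impose the error bounds at their iterates, and we impose them wherever a call is made.

| | Zimmer et al. (2021) | Algorithm 1 |
|---|---|---|
| SWF | $L_\phi$-smooth | Lipschitz |
| Term (a) | $L_\phi G_1\xi$ | $\omega(\xi)\le\min\{2\xi,L_\phi\xi^2\}$ |
| Term (b) | $\delta_1$ | $\min\{\delta_1,W_1\}$ |
| Term (c) | $\delta_2$ | $\min\{\delta_2,W_2\}$ |
| Batch size | tends to infinity | fixed |
| Rate without noise | $1/T$ | $1/T^2$ |

Since $\xi\le G_1$, our radius is never larger than theirs by more than a constant factor. It is $O(\sqrt\xi)$ as $\xi\to0$, while theirs stays of order $\delta_1+\delta_2$.

The change of algorithm is necessary. On the cube $[-1,1]^{NK}$, let each $J_j$ be $\delta_2/2$ times the mean of its block-2 coordinates. Exact critics return $\hat g_j=0$. A method that follows them from the origin never moves, and it loses $\delta_2/2$ for every translation equivariant SWF.

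**Both sources of information are needed.** Take two agents with
$$G_1=L_1=L_2=1,\qquad\delta_1=0,\qquad\delta_2=1/K,\qquad\xi=1/K^2 .$$
Following the critics alone can lose order $1/K$, as just shown. Any polynomial learner that discards the critics can also lose order $1/K$, up to a logarithm, by Theorem A.6 with $\delta_1=G_1$. Algorithm 1 reaches $O(K^{-5/4})$, which is optimal up to a logarithm.

Proposition A.8 gives a weaker result of the same form without concavity.

## 6. Conclusion

We determined the optimal radius of convergence under the three errors identified by Zimmer et al. Accurate utility estimates limit the damage from both poor critics and ignored interactions, and the curvature of the SWF determines the remaining cost.

The results have three limits. The lower bound concerns learners that see the system only through $\hat J$ and $\hat g$. The branch $n_b\xi$ is attained only by a centralized method, on a cube and with deterministic estimates. We prove no matching lower bound for non-concave returns.

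## A. Convergence Analysis

### A.1 Preliminaries

**Lemma A.1.** *Let $\phi$ be an SWF, and let $c,c_1,c_2,\dots$ have sup-norm at most $\xi$.*

1. *For a convex combination $\bar c=\sum_kp_kc_k$, we have $\sum_kp_k\phi(u+c_k)\ge\phi(u+\bar c)-\omega(\xi)$.*
2. *For all $u,u'$, we have $\phi(u')-\phi(u)\le\omega(\xi)+2\big[\phi(\frac{u+u'}2+c)-\phi(u+c)\big]$.*
3. *$\omega(2\xi)\le4\omega(\xi)$.*
4. *If $\nabla\phi$ is $L_\phi$-Lipschitz from $\ell_\infty$ to $\ell_1$, then $\omega(\xi)\le L_\phi\xi^2$. For the generalized Gini function, $\omega(\xi)=\xi\sum_j|w_j-w_{D+1-j}|$.*

*Proof.* (1) Let $y$ be a supergradient of $\phi$ at $u$. Then
$$\phi(u+c_k)\ge2\phi(u)-\phi(u-c_k)-\omega(\xi)\ge\phi(u)+\langle y,c_k\rangle-\omega(\xi).$$
Average over $k$ and use $\phi(u)+\langle y,\bar c\rangle\ge\phi(u+\bar c)$.

(2) By concavity and the definition of $\omega$ at the point $u+c$,
$$2\phi\big(\tfrac{u+u'}2+c\big)\ge\phi(u')+\phi(u+2c)\ge\phi(u')+2\phi(u+c)-\phi(u)-\omega(\xi).$$

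(3) Put $d_c(u)=2\phi(u)-\phi(u+c)-\phi(u-c)$. Then $d_{2c}(u)=d_c(u+c)+2d_c(u)+d_c(u-c)$.

(4) The smooth case is Taylor's inequality. The Gini function is superadditive, so
$$d_c(u)\le d_c(0)=\sum_j(w_{D+1-j}-w_j)c_j^\uparrow .$$
The coefficients are nondecreasing in $j$. The maximum is therefore attained when $c_j$ is $\xi$ times the sign of its coefficient. ∎

### A.2 Assumptions

Calls may be made in $\Theta^+=\Theta+[-\bar h,\bar h]^{NK}$, where $\bar h=\max_bR_b/\sqrt{n_b}$.

**Assumption 1.** The function $\phi$ is concave, nondecreasing and 1-Lipschitz for $\|\cdot\|_\infty$.

A concave nondecreasing function whose gradient is bounded only on the image of $J$ fits this assumption after a modification. Replace it by the infimum of its tangent planes at points of that image, and rescale. This covers $\alpha$-fairness when the utilities are bounded away from zero.

**Assumption 2.** On an open convex neighborhood of $\Theta^+$, each $J_j$ is concave and has an $L_J$-Lipschitz gradient, with $L_J>0$. Moreover $R_b\|\nabla_bJ_j\|\le G_b$, and $\nabla_bJ_j$ is $(L_b/R_b^2)$-Lipschitz in block $b$. We set $\delta_2=G_2$.

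One may always take $L_b=L_JR_b^2$. Concavity is needed only near $\Theta^+$.

**Assumption 3.** Conditionally on everything that precedes a call at $\theta$, including the choice of $\theta$,
$$|\mathbb E\hat J_j-J_j(\theta)|\le\xi,\qquad R_1\|\mathbb E\hat g_j-\nabla_1J_j(\theta)\|\le\delta_1,\qquad \mathbb E\hat J_j^2\le B^2,\qquad R_1^2\,\mathbb E\|\hat g_j\|^2\le B^2 .$$
We take $0<\xi\le G_1$ and $\delta_1\le G_1$.

The condition $\delta_1\le G_1$ costs nothing, since $\hat g_j$ can be replaced by zero. The biases may depend arbitrarily on the past.

For $j\in I_i$, define the smoothed return $\bar J_j(\theta)=\mathbb E J_j(\theta+\zeta^i)$. Set
$$s_b=\min\{G_bt_b,L_bt_b^2\},\qquad e_b=\begin{cases}\pi x_b/t_b&\text{if }t_b>0,\\ \delta_b&\text{if }t_b=0,\end{cases}$$
and write $s=s_1+s_2$ and $e=e_1+e_2$. In the next lemma, expectations are conditional on the past when the construction of the model begins.

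**Lemma A.2.** *Under Assumptions 2 and 3:*

1. *On $\Theta$, each $\bar J_j$ is concave and $L_J$-smooth, and $0\le J_j-\bar J_j\le s$.*
2. *We have $\|\mathbb E\hat u-\bar J(q)\|_\infty\le\xi$, and $\|(\mathbb EM-\nabla\bar J(q))(z-q)\|_\infty\le e$ for all $z\in\Theta$.*
3. *The variable $S=\|\hat u-\mathbb E\hat u\|+R\|M-\mathbb EM\|_F$ satisfies*
$$(\mathbb ES^2)^{1/2}\le\sqrt D\,B\Big(1+\sum_b\kappa_bR/R_b\Big),$$
*where $\kappa_b=\pi n_b/t_b$ if $t_b>0$ and $\kappa_b=1$ otherwise.*
4. *With the probing sizes of Section 4.1, $e_b\le\pi\min\{\delta_b,W_b\}$ and $s_b\le\min\{\delta_b,W_b\}$.*

*Proof.* (1) Averaging preserves concavity and smoothness, and Jensen's inequality gives $\bar J_j\le J_j$. Now perturb one block at a time. The perturbation of block $b$ has mean zero and norm at most $t_bR_b$. Its expected cost is at most $G_bt_b$ by the Lipschitz bound, and at most $L_bt_b^2/2$ by smoothness.

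(2) The bound on $\hat u$ follows from Assumption 3. An unprobed block contributes at most $\delta_b$, by Assumption 3 if $b=1$ and by Assumption 2 if $b=2$.

Consider a probed block. The function $-\psi$ is the logarithmic derivative of the probing density, and that density vanishes at $\pm1$. Integration by parts gives
$$\nabla_b\bar J_j(q)=\mathbb E[J_j(q+\zeta^i)\psi(U_b)]/h_b .$$
The coordinates of $\psi(U_b)$ are independent and centered, with variance $\pi^2\int_{-1}^1\sin^2(\pi u/2)\,du=\pi^2$. Hence, for $\|d\|\le R_b$,
$$|\langle\mathbb EM_{j,b}-\nabla_b\bar J_j(q),d\rangle|\le\xi\,\mathbb E|\langle\psi(U_b),d\rangle|/h_b\le\pi\xi R_b/h_b=e_b .$$

(3) In a probed block, $\mathbb E\|M_{j,b}\|^2\le B^2\pi^2n_b/h_b^2=(B\kappa_b/R_b)^2$. The last expression also bounds an unprobed block. Sum over users and apply Minkowski's inequality.

(4) The case $t_b=0$ is immediate. Otherwise $e_b=\pi W_b$ and $s_b=\min\{G_bx_b/W_b,\ L_bx_b^2/W_b^2\}$. By (2), either $G_bx_b\le W_b^2$ or $L_bx_b^2\le W_b^3$, so $s_b\le W_b$. ∎

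In Algorithm 1, $\sigma$ is any constant with $\mathbb ES^2\le\sigma^2$ at every iteration. If the model is noiseless, we allow $\sigma=0$ and read $0/0$ as $0$.

### A.3 Suboptimality Analysis

**Theorem A.3.** *Under Assumptions 1–3, the iterates of Algorithm 1 satisfy*
$$\mathfrak J^*-\mathfrak J(\theta^T)\le\mathfrak r+\mathcal E_T\qquad\text{for all }T\ge1,$$
*where $\mathcal E_T\ge0$ tends to zero almost surely and*
$$\mathbb E\,\mathcal E_T\le\frac{4L_JR^2}{T^2}+\frac{22\sigma}{\sqrt T}.$$

**Corollary A.4.** *Let $\epsilon>0$ and $p\in(0,1)$. If $T\ge\max\{(8L_JR^2/(p\epsilon))^{1/2},\,(44\sigma/(p\epsilon))^2\}$, then $\mathfrak J^*-\mathfrak J(\theta^T)\le\mathfrak r+\epsilon$ with probability at least $1-p$.*

*Proof of Corollary A.4.* Apply Markov's inequality to $\mathcal E_T$. ∎

*Proof of Theorem A.3.* All sums run over $k\in[T]$. Let
$$A_k=k(k+1)/2,\qquad d_k=\|z^k-z^{k-1}\|,\qquad d'_k=\|y^k-y^{k-1}\|.$$
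Let $\ell_k$ be the linearization of $\bar J$ at $q^k$. By Lemma A.2, on $\Theta$,
$$m_k(z)=\ell_k(z)+c_k+\rho_k(z)+\nu_k(z),\qquad\|c_k\|_\infty\le\xi,\qquad\|\rho_k(z)\|_\infty\le e .$$
Here $\nu_k$ is affine with conditional mean zero, and its linear part is $\tilde M_k=M_k-\mathbb EM_k$. It satisfies
$$\|\nu_k(z)\|\le S_k,\qquad\|\nu_k(z)-\nu_k(z')\|\le S_k\|z-z'\|/R .$$

**Returns of the last iterate.** We have $\theta^k-q^k=\alpha_k(z^k-z^{k-1})$ and $A_k\alpha_k^2\le2$. Smoothness and then concavity give
$$A_k\bar J(\theta^k)\ge A_k\ell_k(\theta^k)-L_Jd_k^2\mathbf 1\ge A_{k-1}\bar J(\theta^{k-1})+k\ell_k(z^k)-L_Jd_k^2\mathbf 1 .$$
Summing over $k$,
$$\sum k\,\ell_k(z^k)\le A_T\bar J(\theta^T)+L_J\sum d_k^2\,\mathbf 1 .\tag{3}$$

**Saddle inequality.** Let $\Phi_k(z,y)=k[\langle y,m_k(z)\rangle+\chi(y)]$. For $z\in\Theta$ and $y\in\operatorname{dom}\chi$, the optimality of $z^k$ and of $y^k$ gives
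$$\begin{aligned}\Phi_k(z,y^k)-\Phi_k(z^k,y)\le{}&\tfrac{\beta_k}2\big(\|z-z^{k-1}\|^2-\|z-z^k\|^2-d_k^2\big)\\&+\tfrac{\tau_k}2\big(\|y-y^{k-1}\|^2-\|y-y^k\|^2-(d'_k)^2\big).\end{aligned}$$
The sequences $\beta_k$ and $\tau_k$ are nondecreasing, and $Y$ has squared diameter at most 2. Therefore
$$\sum\big[\Phi_k(z,y^k)-\Phi_k(z^k,y)\big]\le L_JR^2+\tfrac32\tau_T-\sum\big(\tfrac{\beta_k}2d_k^2+\tfrac{\tau_k}2(d'_k)^2\big).\tag{4}$$

Since $\ell_k\ge\bar J$, the dual representation of $\phi$ gives
$$\Phi_k(z,y^k)\ge k\big[\phi(\bar J(z)+c_k)-e+\langle y^k,\nu_k(z)\rangle\big].\tag{5}$$
Let $\bar c=\sum kc_k/A_T$, and choose $y$ attaining the minimum that represents $\phi(\bar J(\theta^T)+\bar c)$. By (3),
$$\sum\Phi_k(z^k,y)\le A_T\big[\phi(\bar J(\theta^T)+\bar c)+e\big]+L_J\sum d_k^2+\sum k\langle y,\nu_k(z^k)\rangle .\tag{6}$$

**Noise.** Replace $z^k$ and $y^k$ by their predecessors in the noise terms. Uniformly over $z\in\Theta$ and $y\in Y$, this gives
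$$\sum k\big[\langle y,\nu_k(z^k)\rangle-\langle y^k,\nu_k(z)\rangle\big]\le X_T+\sum kS_k(d_k/R+d'_k),$$
where
$$X_T=\Big\|\sum k\nu_k(z^{k-1})\Big\|+\Big|\sum k\langle y^{k-1},\nu_k(z^0)\rangle\Big|+R\Big\|\sum k\tilde M_k^\top y^{k-1}\Big\|.$$
By Young's inequality,
$$kS_k(d_k/R+d'_k)\le\frac{\tau_k}{2R^2}d_k^2+\frac{\tau_k}2(d'_k)^2+\frac{k^2S_k^2}{\tau_k}.$$

Combine these bounds with (4)–(6). All terms in $d_k$ and $d'_k$ cancel. Simultaneously for all $z\in\Theta$, we obtain
$$\frac1{A_T}\sum k\,\phi(\bar J(z)+c_k)\le\phi(\bar J(\theta^T)+\bar c)+2e+\tfrac12\mathcal E_T,\tag{7}$$
where
$$\mathcal E_T=\frac2{A_T}\Big(L_JR^2+\tfrac32\tau_T+X_T+\sum\frac{k^2S_k^2}{\tau_k}\Big).$$

The three terms of $X_T$ are norms of martingales whose $k$-th increments have norm at most $kS_k$. Hence $\mathbb EX_T\le3\sigma T^{3/2}$. Also $\mathbb E\sum k^2S_k^2/\tau_k\le\sigma T^{3/2}$. Together with $A_T\ge T^2/2$, this proves the bound on $\mathbb E\,\mathcal E_T$.

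For almost sure convergence, divide the $k$-th increment of each martingale by $A_k$. The resulting martingales are bounded in $L^2$, so they converge almost surely. The nonnegative series $\sum_{k\ge1}k^2S_k^2/(\tau_kA_k)$ has finite expectation, so it converges almost surely too. Kronecker's lemma now gives $\mathcal E_T\to0$ almost surely.

**Removing the utility bias.** Let $u=\bar J(\theta^T)$ and $u'=\bar J(\theta^*)$. Apply (7) at $z=(\theta^T+\theta^*)/2$, where $\bar J(z)\ge(u+u')/2$. Monotonicity and Lemma A.1(1) give
$$\phi\big(\tfrac{u+u'}2+\bar c\big)-\phi(u+\bar c)\le\omega(\xi)+2e+\tfrac12\mathcal E_T .$$
By Lemma A.1(2), $\phi(u')-\phi(u)\le3\omega(\xi)+4e+\mathcal E_T$.

Lemma A.2(1) gives $\mathfrak J^*\le\phi(u')+s$ and $\mathfrak J(\theta^T)\ge\phi(u)$. The theorem follows from Lemma A.2(4) and $4\pi+1\le14$. ∎

### A.4 Lower Bound

In this subsection and the next, $\Theta=[-1,1]^{NK}$ and $R_b=2\sqrt{n_b}$, so $\Theta^+=[-3,3]^{NK}$. Estimates are called *deterministic* if they are fixed functions of $\theta$.

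The next lemma hides a direction from values and gradients at the same time.

**Lemma A.5.** *Let $n\ge2$, $\varepsilon>0$ and $0<8\eta\le t\le1$. There are convex functions $f_v$ on $\mathbb R^n$, indexed by unit vectors $v$, and functions $f_0,F$ independent of $v$, with the following properties.*

1. *$f_v$ is $(16\varepsilon/t)$-Lipschitz and $(16\varepsilon/t^2)$-smooth, and $f_v(v)\le-\varepsilon$.*
2. *If $|\langle v,x\rangle|\le\eta\|x\|$, then*
$$f_v(x)\ge-\varepsilon/4,\qquad|f_v(x)-F(\|x\|)|\le4\varepsilon\eta t,\qquad\|\nabla f_v(x)-\nabla f_0(x)\|\le2\varepsilon .$$

*Proof.* Let $\lambda=8\varepsilon/t^2$ and define
$$Q_0(p)=\frac{\|p\|^2}{2\lambda},\qquad Q_v(p)=\max\big\{Q_0(p),\ \tfrac12Q_0(p)+\langle p,v\rangle+\varepsilon\big\}.$$
For $a\in\{0,v\}$, set
$$f_a(x)=\max_{\|p\|\le2\lambda t}\big[\langle p,x\rangle-Q_a(p)\big].$$
The unique maximizer is $\nabla f_a(x)$. Since $Q_v$ is $1/(2\lambda)$-strongly convex, $f_v$ is $2\lambda$-smooth. It is $2\lambda t$-Lipschitz by construction. Finally, $Q_v(p)\ge\langle p,v\rangle+\varepsilon$ gives $f_v(v)\le-\varepsilon$. This proves (1).

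Let $F(r)$ be the value of $f_v$ at any point of norm $r$ orthogonal to $v$. By rotation invariance, it is well defined and independent of $v$. Note also that $f_0$ is radial and nonnegative.

Suppose first that $\|x\|\ge t$ and $|\langle v,x\rangle|\le\eta\|x\|$. Then $p_0=\nabla f_0(x)$ is a positive multiple of $x$, of norm $r\ge\lambda t$. Hence
$$\tfrac12Q_0(p_0)=\frac{r^2}{4\lambda}\ge\frac{rt}8+\frac{\lambda t^2}8\ge\eta r+\varepsilon\ge\langle p_0,v\rangle+\varepsilon .$$
Thus $Q_v(p_0)=Q_0(p_0)$. As $Q_v\ge Q_0$, the functions $f_v$ and $f_0$ have the same value and gradient at $x$. The same argument gives $F(\|x\|)=f_0(x)$, so (2) holds in this case.

Now let $x$ lie in the convex set $C=\{\|x\|\le t,\ |\langle v,x\rangle|\le\eta t\}$. Then $\nabla f_0(x)=\lambda x$ and
$$\langle p,x\rangle-Q_0(p)=f_0(x)-\|p-\lambda x\|^2/(2\lambda).$$
The point $p'=\lambda x-2\varepsilon v$ is feasible, and $\langle p',v\rangle+\varepsilon\le\lambda\eta t-\varepsilon\le0$. So $Q_v(p')=Q_0(p')$, and
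$$f_0(x)-\frac{\|\nabla f_v(x)-\lambda x\|^2}{2\lambda}\ \ge\ f_v(x)\ \ge\ f_0(x)-\frac{(2\varepsilon)^2}{2\lambda}.$$
This gives $f_v\ge-\varepsilon t^2/4\ge-\varepsilon/4$ and $\|\nabla f_v-\nabla f_0\|\le2\varepsilon$ on $C$.

Finally, suppose $0<\|x\|\le t$ and $|\langle v,x\rangle|\le\eta\|x\|$; the case $x=0$ is trivial. Project $x$ orthogonally to $v$ and rescale the result to a point $x'$ of norm $\|x\|$. Then $x'\in C$, $\|x-x'\|\le2\eta t$ and $f_0(x')=f_0(x)$. Since $f_v-f_0$ is $2\varepsilon$-Lipschitz on $C$, we get $|f_v(x)-F(\|x\|)|\le4\varepsilon\eta t$. ∎

**Theorem A.6.** *Fix a translation equivariant SWF and any admissible values of $N,K,\Delta,\xi,\delta_b,G_b,L_b$. Put*
$$Z_b=\min\{\delta_b,W_b,n_b\xi\},\qquad\Lambda=2\log(4N(T+1)).$$
*Consider any randomized learner that makes at most $T$ calls in $\Theta^+$ and returns $\hat\theta\in\Theta$. Each bound below holds on some instance satisfying Assumptions 2 and 3 with deterministic estimates.*

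1. *For either $b$, and for any assignment of users and neighbors, $\mathbb E[\mathfrak J^*-\mathfrak J(\hat\theta)]\ge Z_b/(512\Lambda)$.*
2. *For the assignment $I_1=[D]$, $\mathbb E[\mathfrak J^*-\mathfrak J(\hat\theta)]\ge\omega(\xi)/128$.*

*In particular, the worst-case expected suboptimality is at least $\mathfrak r^*/(1536\Lambda)$.*

*Proof.* (1) Assume $Z_b>0$, and put
$$n=n_b,\qquad\varepsilon=\frac{Z_b}{192\Lambda},\qquad\eta=\sqrt{\Lambda/n},\qquad t=\frac{\xi}{4\varepsilon\eta}=\frac{x_b}{4\varepsilon\sqrt\Lambda}.$$
Draw $V$ uniformly from $\{\pm1\}^{NK}$. Let $x^i(\theta)$ be block $b$ of agent $i$ divided by $\sqrt n$, and let $v^i=x^i(V)$, which is a unit vector. We use the returns
$$J_j(\theta)=-f_{v^i}(x^i(\theta)),\qquad j\in I_i,$$
with $f_v$ specified in each of three cases.

We have $\|x^i\|\le1$ on $\Theta$ and $\|x^i\|\le3$ on $\Theta^+$. Since $R_b=2\sqrt n$, gradient bounds in $x$ are multiplied by 2 when converted to $G_b$ or $\delta_b$. Smoothness bounds are multiplied by 4 when converted to $L_b$. The gradient in the other block is zero.

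*Case 1: $\varepsilon\le\xi/3$.* Take $f_v(x)=-\varepsilon\langle v,x\rangle$ and let all estimates be zero. This is admissible because $3\varepsilon\le\xi$ and $2\varepsilon\le\delta_b\le G_b$. The output is independent of $V$, so $\mathbb EJ(\hat\theta)=0$. Jensen's inequality gives $\mathbb E\,\mathfrak J(\hat\theta)\le\phi(0)$, whereas $\mathfrak J(V)=\phi(0)+\varepsilon$. The expected loss is at least $\varepsilon$.

In the other cases $\varepsilon>\xi/3$. From $Z_b\le n\xi$ we get $\varepsilon\le\xi/(192\eta^2)$, and hence $\eta\le1/8$ and $t\ge8\eta$. Call $\theta$ *typical for $i$* if $|\langle v^i,x^i(\theta)\rangle|\le\eta\|x^i(\theta)\|$. At typical points, the users of agent $i$ receive *reference estimates* that do not depend on $V$. At other points they receive exact estimates.

*Case 2: $\varepsilon>\xi/3$ and $t>1$.* Use the same linear function, with reference estimates zero. At typical points, the value error is at most $3\varepsilon\eta\le\xi$.

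*Case 3: $\varepsilon>\xi/3$ and $t\le1$.* Use Lemma A.5. The reference value is $-F(\|x^i\|)$, with error at most $4\varepsilon\eta t=\xi$. If $b=1$, the reference gradient is $-\nabla f_0(x^i)/\sqrt n$, which is admissible because $4\varepsilon\le\delta_1$. If $b=2$, it is zero, which is exact.

To check Assumption 2 in Case 3, note that $t\le1$ gives $x_b\le4\varepsilon\Lambda$. Hence $W_b-x_b\ge188\Lambda\varepsilon$, and (2) yields
$$G_b\ge\frac{(188\Lambda\varepsilon)^2}{x_b}\ge\frac{32\varepsilon}t,\qquad L_b\ge\frac{(188\Lambda\varepsilon)^3}{x_b^2}\ge\frac{64\varepsilon}{t^2}.$$

In Cases 2 and 3, we have $J(V)\ge\varepsilon\mathbf 1$. At every $\theta\in\Theta$ that is typical for all agents, $J(\theta)\le(\varepsilon/4)\mathbf 1$. Such a point therefore loses at least $3\varepsilon/4$.

Fix the learner's random seed and run it against the reference estimates. Its calls and its output form at most $T+1$ points that do not depend on $V$. By Hoeffding's inequality, a given point fails to be typical for a given agent with probability at most
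$$2\exp(-n\eta^2/2)=\frac1{2N(T+1)}.$$
With probability at least $1/2$, all these points are typical for all agents. By induction on the calls, the true run then coincides with the reference run.

The loss is always nonnegative, so its expectation is at least $3\varepsilon/8=Z_b/(512\Lambda)$. In every case, some fixed value of $V$ gives the claim.

(2) Choose $u$ and $c$ with $\|c\|_\infty\le\xi/4$ and
$$2\kappa:=2\phi(u)-\phi(u+c)-\phi(u-c)\ge\omega(\xi/4)/2 .$$
Put $d=c-\frac12[\phi(u+c)-\phi(u-c)]\mathbf 1$, so that $\|d\|_\infty\le\xi/2$. Translation equivariance gives $\phi(u\pm d)=\phi(u)-\kappa$. By concavity, $\phi(u+rd)\le\phi(u)-\kappa$ whenever $|r|\ge1$.

Let $a(\theta)$ be the mean of the coordinates of $\theta_1$, and consider the two instances
$$J^\pm(\theta)=u+(a(\theta)\pm1)d .$$
They satisfy Assumption 2 because $2\|d\|_\infty\le\xi\le G_1$. Both admit the estimate $\hat J=u+a(\theta)d$ and the same exact gradients, so the learner cannot distinguish them.

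Both instances have optimum at least $\phi(u)$. For every output, one sign satisfies $|a(\hat\theta)\pm1|\ge1$. One instance therefore has expected loss at least $\kappa/2\ge\omega(\xi/4)/8$. By Lemma A.1(3), this is at least $\omega(\xi)/128$. ∎

These returns arise in one-state control problems, where agent $i$ plays $\theta_i$ as a continuous action and the reward is $(1-\gamma)J$ for discount factor $\gamma$.

### A.5 Very Accurate Utility Estimates

We use three published results.

- **Marginals** (Prékopa, 1973). A marginal of a log-concave function is log-concave.
- **Sampling** (Applegate and Kannan, 1991; see also Belloni et al., 2015). Let $f$ be $a$-Lipschitz on $[-1,1]^n$ and uniformly within 2 of a concave function. One can sample within total variation $p$ of the density proportional to $\exp f$, using $\mathrm{poly}(n,a,1/p)$ evaluations of $f$.
- **Online ascent** (Zinkevich, 2003). Run $m$ steps of projected ascent on a compact convex set of diameter $d$, along arbitrary vectors $g_l$ of norm at most $G$, with step size $d/(G\sqrt m)$. The iterates $z_l$ satisfy $\frac1m\sum_l\langle g_l,z-z_l\rangle\le dG/\sqrt m$ for every feasible $z$. The bound holds in expectation if only $\mathbb E\|g_l\|^2\le G^2$.

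**Theorem A.7.** *Suppose Assumptions 1–3 hold on the cube and $\hat J$ is deterministic. Let $G=G_1+G_2$ and $\Lambda'=\log(2+NKG/\xi)$. For every $\epsilon>0$, some learner making $\mathrm{poly}(N,K,D,L_J,B,G,1/\xi,1/\epsilon)$ calls achieves*
$$\mathbb E[\mathfrak J^*-\mathfrak J(\hat\theta)]\le C\Lambda'\mathfrak r^*+\epsilon,$$
*where $C$ is an absolute constant.*

Maximizing over one block would create an error of order $n_b\xi$, which probing the other block would then amplify. The proof avoids this by integrating over the first block.

*Proof.* If $Z_b=\min\{\delta_b,W_b\}$ for both $b$, apply Theorem A.3. Its noise level is polynomial, because $1/t_b\le1+\sqrt{G/\xi}$ in a probed block.

Otherwise, fix a user $j$ and split its relevant coordinates as $\vartheta=(x,z)$:

- If $Z_2=n_2\xi$, let $x$ contain both blocks and let $z$ be empty.
- If not, then $Z_1=n_1\xi$ and $Z_2=\min\{\delta_2,W_2\}$. Let $x$ be block 1 and $z$ be block 2.

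In both cases, $n=\dim x$ satisfies $\xi\le n\xi\le2\mathfrak r^*$. Calls made for this user set all other coordinates to zero.

**Step 1: maximizing a tilted return.** For $\|g\|\le G$, let $F(\vartheta)=J_j(\vartheta)-\langle g,\vartheta\rangle$, which is $2G$-Lipschitz. We maximize $F$ over the cube with expected error $\epsilon_1=O(\Lambda'\mathfrak r^*)$. Define
$$H(z)=\xi\log\Big(2^{-n}\int_{[-1,1]^n}\exp(F(x,z)/\xi)\,dx\Big).$$
Shrink the cube toward a maximizer of $F(\cdot,z)$ by the factor $\xi/(4G\sqrt n)$. On the smaller cube, $F(\cdot,z)$ is within $\xi$ of its maximum. Hence
$$0\le\max_xF(x,z)-H(z)\le\xi+n\xi\log(4G\sqrt n/\xi)=O(\Lambda'\mathfrak r^*).\tag{8}$$

Let $P_z$ be the distribution with density proportional to $\exp(F(\cdot,z)/\xi)$. Let $g_z$ be the $z$-part of $g$, and put $H_0(z)=H(z)+\langle g_z,z\rangle$. By Prékopa's theorem, $H_0$ is concave. Its gradient is $\mathbb E_{P_z}\nabla_2J_j$, of norm at most $G_2/R_2$. Jensen's inequality gives
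$$H_0(z+d)-H_0(z)\ge\mathbb E_{P_z}[J_j(x,z+d)-J_j(x,z)]\ge\langle\nabla H_0(z),d\rangle-\frac{L_2\|d\|^2}{2R_2^2}.$$
These are the properties used to bound $s_2$ and $e_2$ in Lemma A.2.

We next estimate $H(z)$ with bias at most $4\xi$. Interpolate $\hat J_j-\langle g,\cdot\rangle$ linearly in $x$, on the standard triangulation of a regular grid whose cells have diameter between $\xi/(4G)$ and $\xi/(2G)$. The interpolant $\tilde F$ is within $2\xi$ of $F$ and costs $n+1$ calls per evaluation. It has a polynomial Lipschitz constant, and $|\tilde F|$ has a polynomial bound $B'$.

Let $m=\lceil B'/\xi\rceil$ and $\mathcal I_l=2^{-n}\int\exp(l\tilde F/(m\xi))\,dx$, so that $\mathcal I_0=1$. For $l<m$, the ratio $\mathcal I_{l+1}/\mathcal I_l$ is the mean of $\exp(\tilde F/(m\xi))\in[1/3,3]$ under a density covered by the sampling result. By Hoeffding's inequality, polynomially many samples estimate all these ratios to relative error $1/(2m)$, with any inverse-polynomial failure probability. Their product then determines $H(z)$ within $3\xi$.

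Clip the estimate to the interval $\tilde F(0,z)\pm(4G\sqrt n+2\xi)$, which contains $H(z)$. With a small enough failure probability, the result is polynomially bounded and has bias at most $4\xi$.

Apply the block-2 estimator (1) to $H_0$, subtract $g_z$, and run online ascent in $z$. The smoothing error is at most $s_2$, and the gradient bias contributes at most $4e_2$. After polynomially many steps, the average iterate $\hat z$ satisfies
$$\mathbb E[\max H-H(\hat z)]\le s_2+4e_2+\xi=O(\mathfrak r^*).\tag{9}$$
This stage is skipped when $z$ is empty.

Finally, sample $\hat x$ within total variation $\xi/(4G\sqrt n)$ of the density proportional to $\exp(\tilde F(\cdot,\hat z)/\xi)$. That density is at most $\exp(4)$ times the density of $P_{\hat z}$. Moreover $\mathbb E_{P_z}F\ge H(z)$, because the difference is $\xi$ times the relative entropy of $P_z$ with respect to the uniform distribution. By (8),
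$$\mathbb E\big[\max_xF(x,\hat z)-F(\hat x,\hat z)\big]=O(\Lambda'\mathfrak r^*).$$
Together with (8) and (9), this completes Step 1.

**Step 2: approximate supergradients.** We use the classical passage from optimization to separation. Fix $\vartheta$ in the cube and define the convex function
$$E_j(g)=\max_{\vartheta'}\big[J_j(\vartheta')-J_j(\vartheta)-\langle g,\vartheta'-\vartheta\rangle\big].$$
Run online ascent on the ball $\|g\|\le G$ along the vectors $\vartheta_l-\vartheta$, where $\vartheta_l$ is the output of Step 1 for the current tilt $g_l$. Step 1 and concavity give
$$\mathbb EE_j(g_l)\le\epsilon_1+\mathbb E\langle\nabla J_j(\vartheta)-g_l,\vartheta_l-\vartheta\rangle .$$
The vector $\nabla J_j(\vartheta)$ lies in the ball. After polynomially many steps, the average tilt $\bar g_j$ therefore satisfies $\mathbb EE_j(\bar g_j)\le\epsilon_1+\xi$.

**Step 3: maximizing welfare.** At $\theta\in\Theta$, take a supergradient $y\in Y$ of $\phi$ at $\hat J(\theta)$. Then compute $\bar g_j$ for every user and pad it with zeros. We have
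$$\begin{aligned}\mathfrak J^*-\mathfrak J(\theta)&\le2\xi+\langle y,J(\theta^*)-J(\theta)\rangle\\&\le2\xi+\sum_jy_jE_j(\bar g_j)+\Big\langle\sum_jy_j\bar g_j,\ \theta^*-\theta\Big\rangle .\end{aligned}$$
Run online ascent on $\Theta$ along $\sum_jy_j\bar g_j$, which has norm at most $G$. Since $\mathfrak J$ is concave, the average iterate has expected suboptimality at most $\epsilon_1+4\xi=O(\Lambda'\mathfrak r^*)$ after polynomially many steps. ∎

### A.6 Non-concave Extension

We return to a general $\Theta$ and drop concavity from Assumption 2. Stationarity is measured by
$$\Gamma(\theta)=\max_{z\in\Theta}\phi\big(J(\theta)+\nabla J(\theta)(z-\theta)\big)-\mathfrak J(\theta)\ge0 .$$
Let $\bar L=L_J(R_1+R_2)^2$ and $W'_b=x_b+(\bar Lx_b)^{1/2}$. Choose $t_b$ as in Section 4.1, with $W'_b$ in place of $W_b$.

We use a Frank–Wolfe update with step size $\alpha\in(0,1]$. At $\theta^{k-1}$, average $P$ models to obtain $\bar m$. Let $z^k$ maximize $\phi\circ\bar m$ on $\Theta$, and set $\theta^k=(1-\alpha)\theta^{k-1}+\alpha z^k$.

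**Proposition A.8.** *Let $\mathfrak j_k=\mathbb E[\mathfrak J^*-\mathfrak J(\theta^k)]$ and*
$$\mathfrak r'=\omega(\xi)+11\sum_b\min\{\delta_b,W'_b\}+\frac{2\sigma}{\sqrt P}+\frac{\alpha\bar L}2 .$$
*Then $\frac1T\sum_{k=0}^{T-1}\mathbb E\,\Gamma(\theta^k)\le\mathfrak r'+\mathfrak j_0/(\alpha T)$. If in addition $\mathfrak J^*-\mathfrak J\le\mu\Gamma$ on $\Theta$ for some $\mu\ge1$, then $\mathfrak j_T\le\mu\mathfrak r'+(1-\alpha/\mu)^T\mathfrak j_0$.*

*Proof.* Let $\ell$ be the linearization of $J$ at $\theta^{k-1}$. By smoothness, each of its coordinates differs on $\Theta$ from the linearization of $\bar J$ by at most $2\bar L(t_1+t_2)$. Parts (2) and (3) of Lemma A.2 do not use concavity. Hence there is a vector $c$ with $\|c\|_\infty\le\xi$ such that
$$E:=\max_{z\in\Theta}\|\bar m(z)-c-\ell(z)\|_\infty$$
satisfies $\mathbb EE\le e+2\bar L(t_1+t_2)+\sigma/\sqrt P$. The choice of $t_b$ gives $e_b+2\bar Lt_b\le(\pi+2)\min\{\delta_b,W'_b\}$.

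Apply Lemma A.1(2) with $u=\bar m(z^k)-c$ and $u'=\bar m(z)-c$. Its bracket is nonpositive, because $\bar m$ is affine and $z^k$ is optimal. Maximizing over $z$ gives
$$\phi(\ell(z^k))\ge\mathfrak J(\theta^{k-1})+\Gamma(\theta^{k-1})-\omega(\xi)-2E .$$
By smoothness,
$$J(\theta^k)\ge(1-\alpha)J(\theta^{k-1})+\alpha\ell(z^k)-\tfrac12\alpha^2\bar L\mathbf 1 .$$
Assumption 1 and $2(\pi+2)\le11$ now give
$$\mathfrak j_k\le\mathfrak j_{k-1}-\alpha\,\mathbb E\,\Gamma(\theta^{k-1})+\alpha\mathfrak r' .$$
Summing over $k$ proves the first claim. Substituting $\mathbb E\,\Gamma(\theta^{k-1})\ge\mathfrak j_{k-1}/\mu$ and iterating proves the second. ∎
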